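# Asymptotically exact risk in circular deconvolution with unknown error density

Claude

*Autonomous unpublished manuscript*

**Abstract.** A circular density is to be recovered from $n$ noisy observations, and the law of the noise is known only through $m$ separate draws. For polynomially decaying Fourier coefficients we determine the exact asymptotic value of the smallest attainable quadratic risk. If the smoothness is below the degree of ill-posedness, the result holds for every relation between $n$ and $m$, including the case where the error sample limits the accuracy. The value is a sum of Bayes risks for the ratio of two complex normal means. It is a lower bound for all estimators, and one fully data-driven estimator attains it on all the classes considered. The construction rests on an unbiased risk estimate for such ratios, which stays exact when the denominator is below its noise level. For ordinary smooth errors the estimator also reaches the non-asymptotic oracle rate without a logarithmic loss. Weighted sums of the usual orthogonal series estimators miss the exact value, however their weights are chosen.

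*Keywords:* Circular deconvolution, Unknown error density, Exact constant, Unbiased risk estimation, Empirical Bayes, Aggregation

## 1 Introduction

Let $X$ and $\varepsilon$ be independent random variables on the circle $[0,1)$. Their densities $f$ and $\varphi$ belong to the set $\mathcal D$ of square integrable densities, and $g$ denotes the density of $Y=X+\varepsilon \bmod 1$. Put $e_j(x)=\exp(-2\pi \mathrm ijx)$, write $h_j=\int h\,\overline{e_j}$ for the Fourier coefficients of a function $h$, and let $\|h\|$ be its $L^2$-norm. Then $g_j=f_j\varphi_j$. Neither $f$ nor $\varphi$ is known. The data are two independent iid samples $Y_1,\dots,Y_n\sim g$ and $\varepsilon_1,\dots,\varepsilon_m\sim\varphi$, with empirical coefficients
$$\hat g_j=n^{-1}\sum\nolimits_i e_j(-Y_i),\qquad \hat\varphi_j=m^{-1}\sum\nolimits_i e_j(-\varepsilon_i).$$

The standard procedures use the threshold of Neumann (1997). They are the orthogonal series estimators (OSE's) and their weighted sums,
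$$\hat f^{(K)}=1+\sum_{1\le|j|\le K}\hat f^\circ_je_j,\qquad \hat f_j^\circ=\frac{\hat g_j}{\hat\varphi_j}\mathbb 1\{|\hat\varphi_j|^2\ge 1/m\},\qquad \hat f^{w}=\sum_{K\le n}w_K\hat f^{(K)},\tag{1.1}$$
where $w$ is a probability vector. Johannes and Schwarz (2013) derive minimax rates and select $K$ from the data. Johannes and Loizeau (2021) study model selection weights and a family of Bayesian weights. Suppose that $|f_j|\asymp j^{-p-1/2}$ and $|\varphi_j|\asymp j^{-a}$ with $p<a$, where $\asymp$ means equality up to constant factors. Then the benchmark rate is
$$n^{-2p/(2p+2a+1)}+m^{-p/a},$$
and their bound reaches it up to a factor $(\log m)^{p/a}$. They point out that their theory does not tell which weights to prefer. Rates cannot settle this, so we ask how small the risk can be and which estimator gets there.

For a known operator such questions are answered by the theory of Pinsker (1980) and its adaptive versions, such as Cavalier et al. (2002) and Cavalier and Tsybakov (2002). For an estimated operator, the sharp results of Efromovich (1997) and Cavalier and Hengartner (2005) concern the case $m\ge n$, in which the second sample does not affect the leading term. Work that allows it to matter gives rates or bounds up to constants. Examples are Hoffmann and Reiss (2008), Comte and Lacour (2011), Brenner Miguel et al. (2023) and Johannes and Siebel (2026). We are not aware of an earlier exact risk in this regime.

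We show that the answer is
$$\mathcal B_{n,m}=2\sum_{j\ge1}j^{-2p-1}\,\rho\Big(\frac{j^{p+a+1/2}}{\sqrt n},\frac{j^a}{\sqrt m}\Big).\tag{1.2}$$
Here $\rho(\sigma_1,\sigma_2)$ is a least favourable Bayes risk for the ratio of two complex normal means observed at noise levels $\sigma_1$ and $\sigma_2$. For the classes $\mathcal P$ of Section 2, every $p<a$ and every sequence $m=m_n\to\infty$, we prove
$$\inf_{\check f}\ \sup_{(f,\varphi)\in\mathcal P}\ \limsup_{n\to\infty}\ \frac{\mathbb E\|\check f-f\|^2}{\mathcal B_{n,m}}=1.\tag{1.3}$$
The infimum runs over all sequences of estimators. It is attained by an estimator that does not depend on $\mathcal P$. It is not attained by (1.1), even if the weights are chosen with knowledge of $f$.

The difficulty is that a fixed share of the risk may come from frequencies with $|\varphi_j|\asymp m^{-1/2}$. There $\hat\varphi_j/\varphi_j$ does not tend to one, and inserting $\hat\varphi_j$ into the usual contrast creates a bias as large as the risk. We remove this bias by an exact identity for complex normal variables (Proposition 3.1).

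Several ingredients are classical. The identity combines the integration by parts of Stein (1981) with a formula for non-central chi-square variables found in Bock (1975). Learning a Bayes rule within blocks of coefficients goes back to Robbins (1951). Zhang (2005) used it to obtain exact adaptive minimaxity for direct Gaussian observations, and that paper is the closest to ours in spirit. Minimising an unbiased risk estimate over a linear family of shrinkage functions appears in Blu and Luisier (2007). Convex sets of priors are used as in Donoho and Johnstone (1998).

Section 2 introduces the classes and states the lower bound. Section 3 constructs the estimator, bounds its risk and compares it with (1.1). The Appendix contains the proofs.

## 2 Lower bound: a Gaussian ratio experiment

**Notations.** Throughout, $p>0$ and $a>1/2$. The letters $\xi,\zeta$ without index denote independent standard complex normal variables, with density $\pi^{-1}e^{-|z|^2}$.

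Let $G$ be a compactly supported law on $\mathbb K=[0,\infty)\times(0,\infty)$. Let $A,\Phi$ be complex variables with $(|A|,|\Phi|)\sim G$ and independent uniform phases, all independent of $(\xi,\zeta)$. For $\sigma\in[0,\infty)^2$ put
$$Z=(Z_1,Z_2)=(A\Phi+\sigma_1\xi,\ \Phi+\sigma_2\zeta),\qquad \rho_G(\sigma)=\mathbb E|A-\mathbb E(A\mid Z)|^2.\tag{2.1}$$
Fix a convex, weakly closed set $\mathcal G$ of laws on a compact subset of $\mathbb K$, at least one of which gives $\mathbb E|A|^2>0$. Define
$$\rho=\sup_{G\in\mathcal G}\rho_G .$$

Let $\Delta$ be the space of rules $\delta(z_1,z_2)=z_1\bar z_2\,\chi(|z_1|^2,|z_2|^2)$, where $\chi$ is real, continuous and compactly supported in $(0,\infty)^2$. Given $(A,\Phi)$, the risk of such a rule depends only on $(u,v)=(|A|,|\Phi|)$. We denote it by
$$r(\delta;u,v,\sigma)=\mathbb E|\delta(uv+\sigma_1\xi,v+\sigma_2\zeta)-u|^2 .$$

**Lemma 2.1.** *The functions $\rho_G$ and $\rho$ are continuous on $[0,\infty)^2$. There is a constant $C$ with $0<\rho(\sigma)\le C(1\wedge|\sigma|^2)$ for $\sigma\ne0$. Moreover,*
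$$\rho(\sigma)=\inf_{\delta\in\Delta}\max_{G\in\mathcal G}\int r(\delta;u,v,\sigma)\,dG(u,v).\tag{2.2}$$

**Classes.** With a pair $(f,\varphi)\in\mathcal D^2$ we associate the points
$$(u_j,v_j)=(j^{p+1/2}|f_j|,\ j^a|\varphi_j|),\qquad j\ge1 .$$
The pair belongs to $\mathcal P=\mathcal P(p,a,\mathcal G)$ if two conditions hold.

- The points lie in some compact subset of $\mathbb K$, which may depend on the pair.
- For all $0<x<x'$, every weak limit point as $K\to\infty$ of the empirical law of $\{(u_j,v_j):xK<j\le x'K\}$ lies in $\mathcal G$.

No monotonicity or other regularity in $j$ is required.

**Risk bound.** Put $\sigma^{(j)}=(j^{p+a+1/2}n^{-1/2},\,j^am^{-1/2})$ and define $\mathcal B_{n,m}$ by (1.2). The critical frequency is
$$k=n^{1/(2p+2a+1)}\wedge m^{1/(2a)} .$$

**Assumption A.** *We have $m=m_n\to\infty$ as $n\to\infty$. If $p\ge a$, then also $k^{2p}\log k=o(m)$.*

For $p<a$ this places no restriction on the relative size of the samples. For $p\ge a$ it holds, for instance, when $m\ge n$.

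Every subsequence has a further subsequence along which
$$(k^{p+a+1/2}n^{-1/2},\ k^am^{-1/2})\to(\alpha,\beta),\qquad \alpha\vee\beta=1.\tag{2.3}$$
We then write $\sigma(x)=(\alpha x^{p+a+1/2},\beta x^a)$.

**Lemma 2.2.** *Let Assumption A hold and put $q_j=j^{-2p-1}(1\wedge|\sigma^{(j)}|^2)$. Then*
$$\lim_{R\to\infty}\limsup_{n\to\infty}\ k^{2p}\sum_{j\notin(k/R,\,Rk]}q_j=0.\tag{2.4}$$
*Along a subsequence satisfying (2.3),*
$$k^{2p}\mathcal B_{n,m}\to\mathcal I:=2\int_0^\infty x^{-2p-1}\rho(\sigma(x))\,dx\in(0,\infty).\tag{2.5}$$

**Theorem 2.3.** *Under Assumption A every sequence of estimators $\check f$ satisfies*
$$\sup_{(f,\varphi)\in\mathcal P}\ \limsup_{n\to\infty}\ \mathcal B_{n,m}^{-1}\,\mathbb E\|\check f-f\|^2\ \ge\ 1 .$$

**Remark 2.4.** The supremum stands outside the limit, so the unfavourable pairs do not move with the sample sizes. The estimator may know $p$, $a$ and $\mathcal G$. The class $\mathcal P$ leaves finitely many low frequencies free, and the proof uses this freedom to keep both densities close to uniform. We do not claim the same constant for classes that force $\varphi$ to stay away from the uniform density.

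**Illustration 2.5.** (a) Let $\mathcal G$ consist of the point mass at $(u,v)$. This covers all pairs with non-vanishing $\varphi_j$ and $(u_j,v_j)\to(u,v)$. Given $Z$, the phases of $A\Phi$ and $\Phi$ are independent von Mises variables. With the modified Bessel functions $I_0,I_1$ and
$$\kappa(x)=\mathbb E\,(I_1/I_0)^2\big(2x|x+\xi|\big)$$
we obtain
$$\mathcal B_{n,m}=2u^2\sum_{j\ge1}j^{-2p-1}\Big\{1-\kappa\big(\sqrt n\,uv\,j^{-p-a-1/2}\big)\,\kappa\big(\sqrt m\,v\,j^{-a}\big)\Big\}.$$
Thus the recoverable share of each coefficient is a product with one factor from each sample.

(b) Let $\mathcal G$ be the set of all laws on $[0,\bar u]\times[v_0,v_1]$. Then $\mathcal P$ contains every pair with non-vanishing $\varphi_j$ such that, for large $j$,
$$|f_j|\le\bar u\,j^{-p-1/2}\qquad\text{and}\qquad v_0\le j^a|\varphi_j|\le v_1 .$$
The pairs constructed in the proof of Theorem 2.3 are of this kind. By (2.2), $\rho$ is the minimax risk in (2.1) under the constraints $|A|\le\bar u$ and $v_0\le|\Phi|\le v_1$.

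## 3 Data-driven aggregation: attaining the bound

**Unbiased risk estimation.** For a real function $h$ on $[0,\infty)^2$ define
$$h^*(s,t)=\int_0^\infty h(s,t+x)e^{-x}dx,\qquad U_h(s,t)=st\,h^2-2\big\{(s-1)h^*-s\,\partial_sh^*\big\}.$$

**Proposition 3.1.** *Let $y=\nu+\xi$ and $z=\mu+\zeta$ with $\nu,\mu\in\mathbb C$ and $\mu\neq0$, and put $s=|y|^2$, $t=|z|^2$. Let $h$ be bounded, measurable, and continuously differentiable in $s$ with bounded derivative. Then*
$$\mathbb E[z\,h(s,t)\mid y]=\mu\,\mathbb E[h^*(s,t)\mid y]\tag{3.1}$$
*and*
$$\mathbb E\big|y\bar z\,h(s,t)-\nu/\mu\big|^2=|\nu/\mu|^2+\mathbb E\,U_h(s,t).\tag{3.2}$$

The factor $\mu$ in (3.1) cancels the unknown denominator. Differences of risks can therefore be estimated without bias, however small $\mu$ is.

**Aggregation.** Put $y_j=\sqrt n\,\hat g_j$, $z_j=\sqrt m\,\hat\varphi_j$, $s_j=|y_j|^2$, $t_j=|z_j|^2$ and
$$\tilde f_j=\frac{\hat g_j\overline{\hat\varphi_j}}{|\hat\varphi_j|^2+1/m}=\sqrt{\frac mn}\ \frac{y_j\bar z_j}{1+t_j}.$$
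Fix a $C^\infty$ function $\psi\ge0$ supported in $[-1,1]$ with $\sum_{i\in\mathbb Z}\psi(\cdot-i)=1$. For each integer $1\le l\le\sqrt n$ consider the block $J_l=\{l^2,\dots,l^2+2l\}$. Its size is $b=2l+1$, and we set $N=\lceil\log(l+2)\rceil$. Each block is treated separately, in four steps.

1. Compute $\hat S=1+b^{-1}\sum_{J_l}s_j$ and $\hat T=1+b^{-1}\sum_{J_l}t_j$. If $\hat S\wedge\hat T>N$, let $\mathcal W=\emptyset$. Otherwise let
$$\mathcal W=\{(s,t)\in[0,\infty)\times[0,m]:\ 1+s\le N\hat S,\ \ 1+t\ge\hat T/N\}.$$

2. For $\iota\in\mathbb N_0^2$ put
$$\psi_\iota(s,t)=\psi(N\log(1+s)-\iota_1)\,\psi(N\log(1+t)-\iota_2).$$
Let $\hat I$ be the finite set of those $\iota$ for which $\psi_\iota$ does not vanish identically on $\mathcal W$. For $c\in[-N,N]^{\hat I}$ define
$$\lambda_c=1+\sum_{\iota\in\hat I}c_\iota\psi_\iota,\qquad h_c(s,t)=\frac{\lambda_c(s,t)}{1+t}.$$

3. Let $\hat c$ minimise the convex quadratic function $c\mapsto\sum_{J_l}U_{h_c}(s_j,t_j)$ over $[-N,N]^{\hat I}$. If there are several minimisers, take the one of least Euclidean norm.

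4. For $j\in J_l$ set
$$\hat f_j=\lambda_{\hat c}(s_j,t_j)\,\tilde f_j\ \mathbb 1\{\hat S-1>(1+2/N)^2\}.\tag{3.3}$$

The estimator is
$$\hat f=1+2\operatorname{Re}\sum_{l\le\sqrt n}\sum_{j\in J_l}\hat f_je_j .$$
It aggregates series estimators that group the frequencies by the observed sizes of both empirical coefficients. It involves no penalty constant and no characteristic of $f$ or $\varphi$.

**Risk bound.** For $d\ge1$ let
$$\mathcal E(a,d)=\{\varphi\in\mathcal D: d^{-1}\le j^{2a}|\varphi_j|^2\le d\text{ for all }j\ge1\}.$$
On the block $J_l$ we use the losses
$$\hat L_l=\sum_{J_l}|\hat f_j-f_j|^2,\qquad L_l(c)=\sum_{J_l}|\lambda_c(s_j,t_j)\tilde f_j-f_j|^2$$
and the quantities
$$F_l=\sum_{J_l}|f_j|^2,\qquad V_l=b\,l^{4a}/n,\qquad M_l=F_l\,(1\wedge l^{4a}/m).$$
Both upper bounds below follow from the next lemma. Its first part compares $\hat c$ with the minimiser of the realised loss.

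**Lemma 3.2.** *There is a constant $C$, depending only on $a$, $d$ and $\psi$, such that for all $f\in\mathcal D$, $\varphi\in\mathcal E(a,d)$, $n,m\in\mathbb N$ and $l\le\sqrt n$,*

(i) $\ \mathbb E\hat L_l\le\mathbb E\min_cL_l(c)+C\{F_l\wedge(V_l/N)+l^{-1/5}M_l+l^{-2}n^{-1}\}$,

(ii) $\ \mathbb E\hat L_l\le C\{F_l\wedge V_l+M_l+l^{-2}n^{-1}\}$.

**Theorem 3.3.** *There is a constant $C$, depending only on $a$, $d$ and $\psi$, such that for all $f\in\mathcal D$, $\varphi\in\mathcal E(a,d)$ and $n,m\in\mathbb N$,*
$$\mathbb E\|\hat f-f\|^2\le C\min_{K\in\mathbb N}\Big\{\sum_{j>K}|f_j|^2+\frac{K^{2a+1}}n\Big\}+C\sum_{j\ge1}|f_j|^2\Big(1\wedge\frac{j^{2a}}m\Big).$$

**Illustration 3.4.** The right-hand side has the order of the oracle bound in Johannes and Loizeau (2021). Over ellipsoids it gives the following rates.

| Case | Bounded quantity | Maximal risk of $\hat f$ |
|---|---|---|
| [o-o] | $\sum_{j\ge1} j^{2p}\lvert f_j\rvert^2$ | $n^{-2p/(2p+2a+1)}+m^{-(p\wedge a)/a}$ |
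| [s-o] | $\sum_{j\ge1} e^{j^{2p}}\lvert f_j\rvert^2$ | $n^{-1}(\log n)^{(2a+1)/(2p)}+m^{-1}$ |

These agree with the lower bounds of Johannes and Schwarz (2013, Proposition 2.6). The adaptive bounds of Johannes and Loizeau (2021) carry extra logarithmic factors in [o-o] with $p\le a$ and in [s-o] with $p>1/2$. Neither factor appears here.

**Exact optimality.** We can now state the main result.

**Theorem 3.5.** *For all $p$, $a$ and $\mathcal G$, under Assumption A, every pair $(f,\varphi)\in\mathcal P(p,a,\mathcal G)$ satisfies*
$$\limsup_{n\to\infty}\ \mathcal B_{n,m}^{-1}\,\mathbb E\|\hat f-f\|^2\le1 .$$
*Consequently (1.3) holds, and $\hat f$ attains the infimum for all these classes simultaneously.*

The estimators in (1.1) do not have this property.

**Proposition 3.6.** *Let $\mathcal G=\{G\}$ and let Assumption A hold. Then every $(f,\varphi)\in\mathcal P$ satisfies*
$$\liminf_{n\to\infty}\ \mathcal B_{n,m}^{-1}\ \mathbb E\inf_w\|\hat f^w-f\|^2>1 .$$

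**Remark 3.7.** The infimum is inside the expectation. It therefore covers model selection weights and Bayesian weights with any penalty and any temperature. At each such pair, $\hat f$ asymptotically improves on all of them by a constant factor.

Our results do not treat super smooth errors. When $p\ge a$ and Assumption A fails, we obtain only the bound of Theorem 3.3. The blocks and cells were chosen to keep the proofs short, and we make no claim about numerical performance at moderate sample sizes.

## Appendix

### A Preliminaries

Here and in the proof of Lemma 3.2, $\varphi\in\mathcal E(a,d)$ and $l\le\sqrt n$, and sums over $j$ run through $J_l$. The positive constants $C$ and $c_0$ depend only on $a,d,\psi$ and may change between occurrences. Put
$$\nu_j=\sqrt n\,g_j,\qquad\mu_j=\sqrt m\,\varphi_j,\qquad\xi_j=y_j-\nu_j,\qquad\zeta_j=z_j-\mu_j,$$
$$S=b^{-1}\sum|\nu_j|^2,\qquad T=b^{-1}\sum|\mu_j|^2,\qquad\Gamma=1+b^{-1}\sum(|\xi_j|^2+|\zeta_j|^2).$$
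Then $S\asymp F_l/V_l$ and $|\mu_j|^2\asymp T\asymp ml^{-4a}$. Also $|g_j|\le|\varphi_j|\le C/l$ for all $j\ge l^2$.

Hoeffding's inequality bounds $\mathbb Ee^{c_0|\xi_j|^2}$ and $\mathbb Ee^{c_0|\zeta_j|^2}$ by a constant. Jensen's inequality then gives $\mathbb Ee^{c_0\Gamma}\le C$. The triangle inequality yields
$$\frac1{2\Gamma}\le\frac{\hat S}{1+S},\ \frac{\hat T}{1+T}\le2\Gamma,\qquad \frac{1+|\mu_j|^2}{1+t_j}\le2(1+|\zeta_j|^2),\qquad\frac{\hat T}{1+t_j}\le C\Gamma(1+|\zeta_j|^2).\tag{A.1}$$

For complex numbers $\gamma_j$,
$$\mathbb E\Big|\sum\gamma_je_j(-Y)\Big|^2\le\sum_{|i|<b}|g_i|\ \sum|\gamma_j|^2\le C\sqrt b\sum|\gamma_j|^2,\tag{A.2}$$
because $\|g\|\le\|\varphi\|\le C$. The same bound holds for $\varepsilon$, and it persists after centring.

Finally,
$$\tilde f_j-f_j=\frac{\sqrt{m/n}\,\xi_j\bar z_j-f_j(1+\zeta_j\bar z_j)}{1+t_j}.$$
Together with (A.1) this gives
$$|\tilde f_j-f_j|^2\le4(1+|\zeta_j|^2)^2\,\frac{(m/n)|\xi_j|^2+|f_j|^2}{1+|\mu_j|^2}.$$
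Hence, for every $q\ge1$,
$$\big(\mathbb E|\tilde f_j-f_j|^{2q}\big)^{1/q}\le C_q\big\{j^{2a}/n+|f_j|^2(1\wedge j^{2a}/m)\big\}.\tag{A.3}$$

**Lemma A.1.** *We have*

(i) $\ \mathbb E(\hat S-2-S)^2\le Cl^{-1/2}(1+S)$,

(ii) $\ \mathbb P\big(b^{-1}\sum|\xi_j|^2>(1+1/N)^2\big)\le\exp(-c_0\sqrt l/N^2)$.

*Proof of Lemma A.1.* Put $\eta_{ij}=e_j(-Y_i)-g_j$. Then
$$\hat S-2-S=\frac2b\operatorname{Re}\sum_j\bar\nu_j\xi_j+\frac1{nb}\sum_{i,j}(|\eta_{ij}|^2-1)+\frac1{nb}\sum_{i\ne i'}\sum_j\eta_{ij}\bar\eta_{i'j}.$$
By (A.2) the first term has second moment at most $Cb^{-1/2}S$. The second term is bounded by $C/l$. The third is a degenerate U-statistic with second moment at most $Cb^{-2}\mathbb E|\sum_j\eta_{1j}\bar\eta_{2j}|^2$. Applying (A.2) conditionally on $Y_2$ bounds this by $Cb^{-1/2}$, which proves (i).

For (ii) we use the inequality of Bousquet (2002). Let $H=\sup_h\sum_ih(Y_i)$ over a countable class of centred functions with $|h|\le u$ and $n\mathbb Eh^2\le v$. Then, for $x>0$,
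$$\mathbb P(H\ge\mathbb EH+x)\le\exp\{-x^2/(2v+4u\,\mathbb EH+2ux/3)\}.$$
Take $h(Y_i)=(nb)^{-1/2}\operatorname{Re}\sum\gamma_j\eta_{ij}$, with $\gamma$ in a countable dense subset of the unit ball. Then $H^2=b^{-1}\sum|\xi_j|^2$ and $\mathbb EH\le1$. We may take $u=2/l$ and, by (A.2), $v=Cb^{-1/2}$. Choose $x=1/N$. ∎

**Lemma A.2.** *Let $\Psi_j:\mathbb C^2\to\mathbb R$ be smooth, with real partial derivatives of orders $0$ to $3$ bounded by $D_j$. If $\mathbb E\Psi_j(\nu_j+\xi,\mu_j+\zeta)=0$ for all $j\in J_l$, then*
$$\mathbb E\Big|\sum\Psi_j(y_j,z_j)\Big|\le C(l^{-1/4}+m^{-1/2})\Big(b\sum D_j^2\Big)^{1/2}.$$

*Proof of Lemma A.2.* We first bound the mean. In $\xi_j=n^{-1/2}\sum_i\eta_{ij}$ replace the $\eta_{ij}$ one at a time by standard complex normal variables, and then treat $\zeta_j$ in the same way. The moments $\mathbb E|\eta_{ij}|^2=1-|g_j|^2$ and $\mathbb E\eta_{ij}^2=g_{2j}-g_j^2$ are within $C/l$ of their Gaussian values, and likewise for the error sample. A third order Taylor expansion at each step gives
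$$|\mathbb E\Psi_j(y_j,z_j)|\le CD_j(l^{-1}+n^{-1/2}+m^{-1/2}).$$

For the variance of $H=\sum\Psi_j(y_j,z_j)$ we use the Efron–Stein inequality (Boucheron et al., 2013, Theorem 3.1). It states that $\operatorname{Var}H\le\sum_i\mathbb E(H-H^{(i)})^2$, where $i$ runs through all $n+m$ observations and $H^{(i)}$ is any function of the other observations.

For the observation $Y_i$, define $H^{(i)}$ by deleting $n^{-1/2}\eta_{ij}$ from every $y_j$. Then
$$H-H^{(i)}=n^{-1/2}\operatorname{Re}\sum\gamma_j\eta_{ij}+O\Big(n^{-1}\sum D_j\Big),$$
where the $\gamma_j$ are independent of $Y_i$ and $|\gamma_j|\le2D_j$. Apply (A.2), and argue in the same way for $\varepsilon_i$. This gives
$$\operatorname{Var}H\le C(b^{-1/2}+n^{-1}+m^{-1})\,b\sum D_j^2 .$$
The claim follows because $n\ge l^2$. ∎

### B Proofs of Section 2

*Proof of Lemma 2.1.* The law of $(A,Z_1,Z_2)$ is invariant under conjugation. It is also invariant under multiplication by $(\omega_1\bar\omega_2,\omega_1,\omega_2)$ whenever $|\omega_1|=|\omega_2|=1$. Hence the posterior mean has a version $Z_1\bar Z_2\chi(|Z_1|^2,|Z_2|^2)$ with $\chi$ real and measurable. It is bounded, and so it is an $L^2$-limit of rules in $\Delta$. Thus
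$$\rho_G(\sigma)=\inf_{\delta\in\Delta}\int r(\delta;u,v,\sigma)\,dG .$$
The integral is convex in $\delta$. It is affine and continuous in $G$ on the compact convex set $\mathcal G$. The minimax theorem of Fan (1953) therefore allows us to exchange $\inf_\delta$ and $\max_G$, which gives (2.2).

As infima of continuous functions, $\rho_G$ and $\rho$ are upper semicontinuous. For lower semicontinuity let $\sigma'\to\sigma$, and set to zero those coordinates of $\sigma'$ in which $\sigma$ vanishes. This does not increase $\rho_G$, since noise can always be added. The law of $(A,Z)$ then converges in total variation, so the Bayes risks converge. Hence $\rho_G$ is lower semicontinuous, and so is the supremum $\rho$.

Let $v_0>0$ be a lower bound for $|\Phi|$. The map $z\mapsto\bar z/(|z|^2\vee v_0^2)$ is bounded and Lipschitz, so the rule $Z_1\bar Z_2/(|Z_2|^2\vee v_0^2)$ has risk at most $C|\sigma|^2$. The zero rule has bounded risk. Finally, if $\sigma\ne0$, then given $Z$ and the moduli, the phase of $A$ has a density on the event $\{A\neq0\}$. Hence $\rho(\sigma)>0$. ∎

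*Proof of Lemma 2.2.* The terms with $j>Rk$ sum to at most $C(Rk)^{-2p}$. The terms with $j\le k/R$ sum to at most
$$n^{-1}(k/R)^{2a+1}+m^{-1}\sum_{j\le k/R}j^{2a-2p-1}.$$
The first part is at most $R^{-2a-1}k^{-2p}$. If $p<a$, the second is at most $CR^{2p-2a}k^{-2p}$. If $p\ge a$, it is at most $(1+\log k)/m=o(k^{-2p})$. This proves (2.4).

On $(k/R,Rk]$ the series $k^{2p}\mathcal B_{n,m}$ is a Riemann sum. Lemma 2.1 and (2.4) now give (2.5). ∎

*Proof of Theorem 2.3.* Fix $R>1$ and $0<\eta<1/2$. Pass to a subsequence along which (2.3) holds and the intervals $(k/R,Rk]$ are pairwise disjoint.

**Step 1: a prior that does not depend on $n$.** By continuity and compactness there is a step function $x\mapsto G_x\in\mathcal G$ on $(1/R,R]$ with
$$\rho_{G_x}((1-\eta)\sigma(x))\ge\rho((1-\eta)\sigma(x))-\eta .$$
Put $G^{(j)}=G_{j/k}$ if $j$ lies in one of the intervals $(k/R,Rk]$. Otherwise let $G^{(j)}$ be a fixed element of $\mathcal G$. Draw independent pairs $(A_j,\Phi_j)$ as in (2.1) from the laws $G^{(j)}$. Define real functions $f,\varphi$ with integral one by
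$$(f_j,\varphi_j)=(0,j_0^{-2})\quad(1\le j\le j_0),\qquad (f_j,\varphi_j)=(j^{-p-1/2}A_j,\ j^{-a}\Phi_j)\quad(j>j_0).$$
Denote this prior by $\Pi$.

We use the Salem–Zygmund inequality (Kahane, 1985, Chapter 6). A trigonometric polynomial of degree $K\ge2$ with independent symmetric coefficients bounded by $\gamma_j$ has expected supremum norm at most $C(\log K\sum\gamma_j^2)^{1/2}$. Apply it on dyadic ranges of frequencies. Since $p>0$ and $a>1/2$, the event
$$\Omega=\{\|f-1\|_\infty\vee\|\varphi-1\|_\infty\le\eta/3\}$$
has probability at least $1-\eta$ when $j_0$ is large. We also take $j_0$ so large that always $2|f_j|,2|\varphi_j|\le\eta/3$ for $j\ge1$.

By the strong law of large numbers, the empirical laws in the definition of $\mathcal P$ almost surely have the same limit points as the corresponding averages of the $G^{(j)}$. These averages lie in $\mathcal G$. Hence almost every pair in $\Omega$ belongs to $\mathcal P$.

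**Step 2: reduction to one frequency.** Fix $j>j_0$. Let $f^-,\varphi^-,g^-$ be the functions with the frequencies $\pm j$ deleted. The event
$$\Omega_j=\{\|f^--1\|_\infty\vee\|\varphi^--1\|_\infty\le2\eta/3\}$$
contains $\Omega$ and is independent of $(A_j,\Phi_j)$. On it $f$ and $\varphi$ are densities, and
$$\varphi=(1-\eta)\Big\{1+\frac{2\operatorname{Re}(\varphi_je_j)}{1-\eta}\Big\}+\{\varphi^--1+\eta\}.$$
The last bracket is non-negative and does not involve $(A_j,\Phi_j)$. The same decomposition holds for $g$, because $g^--1$ is the convolution of $f^--1$ and $\varphi^--1$.

Write $p_w=1+2\operatorname{Re}(we_1)$. If $X'\sim p_w$ and $i$ is independent and uniform on $\{0,\dots,j-1\}$, then $(X'+i)/j$ has density $1+2\operatorname{Re}(we_j)$. Given the other coefficients, the data on $\Omega_j$ can therefore be simulated from $n$ draws of $p_{g_j/(1-\eta)}$ and $m$ draws of $p_{\varphi_j/(1-\eta)}$. Let $B_j$ be the Bayes risk for estimating $A_j$ from these draws.

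We may assume that $\check f$ is real-valued. Let $\bar u$ bound $|A_j|$, and let $\check A_j$ be the projection of $j^{p+1/2}\check f_j$ onto the disc of radius $\bar u$. The risk $\mathcal R_j(f,\varphi)=\mathbb E|\check A_j-A_j|^2$ is at most $4\bar u^2$. Consequently
$$\int_\Omega\mathcal R_j\,d\Pi\ \ge\ \int_{\Omega_j}\mathcal R_j\,d\Pi-4\bar u^2\eta\ \ge\ (1-\eta)B_j-4\bar u^2\eta.\tag{B.1}$$

**Step 3: the limit of $B_j$.** Let $j/k\to x$, where $x$ is interior to a step of $G_x$. We claim that
$$\liminf B_j\ge\rho_{G_x}((1-\eta)\sigma(x)).\tag{B.2}$$
Under uniform sampling, $n$ draws from $p_{h/\sqrt n}$ have log-likelihood ratio
$$2\operatorname{Re}(h\bar\xi')-|h|^2+o_{\mathbb P}(1),$$
where $\xi'$ is asymptotically standard complex normal. This follows from a Taylor expansion and holds uniformly for bounded $h$. The likelihood ratio has second moment $(1+2|h|^2/n)^n\le e^{2|h|^2}$.

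Suppose first that $\alpha,\beta>0$. The local parameters of the two samples are
$$\frac{A_j\Phi_j}{(1-\eta)\sigma^{(j)}_1}\qquad\text{and}\qquad\frac{\Phi_j}{(1-\eta)\sigma_2^{(j)}},$$
and they are bounded. Let $\ell$ be the joint likelihood ratio and $\mathbb E_0$ the expectation under uniform sampling. Then
$$B_j=\int|A_j|^2d\Pi-\mathbb E_0\,\frac{|\int A_j\ell\,d\Pi|^2}{\int\ell\,d\Pi}.$$
The quotient converges in law to its counterpart in (2.1) at noise level $(1-\eta)\sigma(x)$. It is at most $\bar u^2\int\ell\,d\Pi$, and hence uniformly integrable. This gives (B.2).

If $\alpha=0$, replace the first sample by the value of $A_j\Phi_j$. If $\beta=0$, replace the second by the value of $\Phi_j$. This can only lower the Bayes risk. The preceding argument applies to the remaining sample and the conditional prior, and dominated convergence gives (B.2) again.

**Step 4: conclusion.** The variables
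$$\Xi_n=2k^{2p}\sum_{k/R<j\le Rk}j^{-2p-1}\mathcal R_j$$
are uniformly bounded on $\Omega$, and $\Xi_n\le k^{2p}\mathbb E\|\check f-f\|^2$ for large $n$. Apply the reverse Fatou lemma under $\Pi$, and then Fatou's lemma in $x$ together with (B.1) and (B.2). We obtain
$$\int_\Omega\limsup_n\Xi_n\,d\Pi\ \ge\ 2\int_{1/R}^Rx^{-2p-1}\rho((1-\eta)\sigma(x))\,dx-C_R\,\eta,$$
where $C_R$ does not depend on $\eta$. So for some pair in $\mathcal P$, $\limsup_n\Xi_n$ is at least the right-hand side. Let $\eta\to0$ and then $R\to\infty$, keeping $(\alpha,\beta)$ fixed. The claim follows from (2.5). ∎

### C Proofs of Section 3

*Proof of Proposition 3.1.* The function $h^*$ is Lipschitz in $t$, and $h^*-\partial_th^*=h$ almost everywhere. Gaussian integration by parts in $z$ gives
$$\mathbb E[(z-\mu)h^*\mid y]=\mathbb E[z\,\partial_th^*\mid y],$$
which is (3.1). Integration by parts in $y$ gives
$$\mathbb E[(\bar y-\bar\nu)\,y\,h^*]=\mathbb E[h^*+s\,\partial_sh^*].$$
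Using the conjugate of (3.1) and then the last display, we find
$$\frac{\bar\nu}{\bar\mu}\,\mathbb E[y\bar zh]=\bar\nu\,\mathbb E[yh^*]=\mathbb E[(s-1)h^*-s\,\partial_sh^*].$$
Expanding the square yields (3.2). ∎

*Proof of Lemma 3.2.* We drop the index $l$. Let $\mathcal K$ be the event that the indicator in (3.3) is zero.

**Step 1: weak blocks.** Suppose that $S\le N^{-2}$, so that $F\le CV/N^2$. On $\mathcal K$ the loss equals $F$. On $\mathcal K^c$ the triangle inequality shows that the event in Lemma A.1(ii) occurs. Since $|\lambda_c|\le N+1$, (A.3) gives $(\mathbb E\hat L^2)^{1/2}\le CN^2V$. By the Cauchy–Schwarz inequality,
$$\mathbb E\hat L\le F+CN^2V\exp(-c_0\sqrt l/N^2)\le F+Cl^{-2}n^{-1}.$$
This proves (i) and (ii) in this case. From now on we assume $S>N^{-2}$ and use
$$\hat L\le F\,\mathbb 1_{\mathcal K}+L(\hat c).$$

**Step 2: discarding a block.** We show that
$$F\,\mathbb P(\mathcal K)\le C\{F\wedge(V/N)\}.\tag{C.1}$$
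This is clear if $S<12/N$. Otherwise $\mathcal K$ implies $\hat S-2\le6/N\le S/2$, because $N\ge2$. Lemma A.1(i) then gives
$$\mathbb P(\mathcal K)\le Cl^{-1/2}(1+S)S^{-2}\le C/(NS),$$
and (C.1) follows.

**Step 3: comparison of the criterion with the loss.** Put $\theta_j=\nu_j/\mu_j=\sqrt{n/m}\,f_j$ and $h_\iota=\psi_\iota/(1+t)$. With $s=|y|^2$ and $t=|z|^2$ define
$$\Psi_{\iota j}(y,z)=\operatorname{Re}(y\bar z\bar\theta_j)\,h_\iota-(s-1)h_\iota^*+s\,\partial_sh_\iota^*,\qquad H_\iota=\sum_j\Psi_{\iota j}(y_j,z_j).$$
Expanding the loss shows that
$$\frac mn\sum_jU_{h_c}(s_j,t_j)-L(c)-\frac{2m}n\sum_{\iota\in\hat I}c_\iota H_\iota$$
does not depend on $c$. The definition of $\hat c$ therefore gives
$$L(\hat c)\le\min_cL(c)+4N\,\frac mn\sum_{\iota\in\hat I}|H_\iota|.\tag{C.2}$$

**Step 4: the remainder in (C.2).** By Proposition 3.1, each $\Psi_{\iota j}$ is centred in the sense of Lemma A.2. To bound its derivatives, put
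$$\mathsf s=e^{\iota_1/N},\qquad\mathsf t=e^{\iota_2/N},\qquad\omega_\iota=(\mathsf s/\mathsf t)^{1/2}.$$
Both $h_\iota$ and $h_\iota^*$ vanish unless $1+s\le e\mathsf s$ and $1+t\le e\mathsf t$. For $i,i'\le4$ their derivatives $\partial_s^i\partial_t^{i'}$ are bounded by $CN^{i+i'}\mathsf s^{-i}\mathsf t^{-i'-1}$. For $h_\iota^*$ this holds because it is an average of translates of $h_\iota$. Since $\mathsf s,\mathsf t\ge1$, the chain rule shows that the derivatives of $\Psi_{\iota j}$ of orders $0$ to $3$ are bounded by
$$D_{\iota j}=CN^4\omega_\iota(|\theta_j|+\omega_\iota).$$

For $x\ge1$ let $I(x)$ be the deterministic set of all $\iota$ with
$$\mathsf s\le6Nx(1+S)\qquad\text{and}\qquad\mathsf t\ge(1+T)/(6Nx).$$
By (A.1), $\hat I\subset I(\Gamma)$. Put $\omega^2=(1+S)/(1+T)$. Summing two geometric series gives
$$\max_{I(x)}\omega_\iota\le6Nx\,\omega,\qquad\sum_{I(x)}\omega_\iota\le CN^3x\,\omega .$$
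Let $\vartheta^2=b^{-1}\sum|\theta_j|^2=nF/(mb)$, so that $\vartheta^2\asymp S/T$. As $S>N^{-2}$, we have $\omega\le CN\vartheta(1\wedge\sqrt T)$. Hence
$$\frac mn\sum_{\iota\in I(x)}\Big(b\sum_jD_{\iota j}^2\Big)^{1/2}\le CN^{10}x^2F\,(1\wedge\sqrt T).\tag{C.3}$$

If $\hat I\ne\emptyset$, then $\hat S\wedge\hat T\le N$, and (A.1) gives $1+S\wedge T\le2N\Gamma$. On $\{\Gamma\le N^2\}$ we apply Lemma A.2 to each $\iota\in I(N^2)$. On $\{\Gamma>N^2\}$ we use $|H_\iota|\le\sum_jD_{\iota j}$ and (C.3) with $x=\Gamma$. This yields
$$\frac mn\,\mathbb E\sum_{\iota\in\hat I}|H_\iota|\le\frac{CF}{1+S\wedge T}\Big\{N^{17}\big(l^{-1/4}+\sqrt{T/m}\big)+N^{11}\,\mathbb E\big[\Gamma^3\mathbb 1\{\Gamma>N^2\}\big]\Big\}.$$
Here $\sqrt{T/m}\le C/l$, and the last expectation is at most $Ce^{-c_0N^2}$. Moreover,
$$\frac F{1+S\wedge T}\le C(F\wedge V+M).$$
The last term in (C.2) thus has expectation at most $Cl^{-1/5}(F\wedge V+M)$. Together with (C.1), this proves (i).

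**Step 5: proof of (ii).** It remains to show that $\mathbb E\min_cL(c)\le C(F\wedge V+M)$. If $S\ge1$, then $V\le CF$, and it suffices to take $c=0$ and use (A.3).

If $N^{-2}<S<1$, take all $c_\iota=-1$. Then $0\le\lambda_c\le1$, and $\lambda_c=0$ on $\mathcal W$. Let $O_j=\{(s_j,t_j)\notin\mathcal W\}$. Convexity and (A.3) give
$$\mathbb EL(c)\le F+\sum\mathbb E|\tilde f_j-f_j|^2\mathbb 1_{O_j}\le CF+CVb^{-1}\sum\mathbb P(O_j)^{1/2}.$$
The event $O_j$ requires one of $\hat S$, $1+s_j$ and $\hat T/(1+t_j)$ to exceed $N$. If $|\nu_j|<1$, all three have bounded fourth moments, by (A.1) and the moment bounds preceding it. Thus
$$\mathbb P(O_j)^{1/2}\le|\nu_j|^2+CN^{-2}\qquad\text{for every }j\in J_l.$$
It follows that $\mathbb EL(c)\le CF+CVS\le C(F\wedge V)$. ∎

*Proof of Theorem 3.3.* Fix $K$ and sum Lemma 3.2(ii) over $l$. Bound $F_l\wedge V_l$ by $V_l$ if $l^2\le K$, and by $F_l$ otherwise. This gives the stated bound for the frequencies covered by the blocks.

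All other frequencies exceed $n$. Those above $K$ belong to the bias term. If $K>n$, those in $(n,K]$ contribute at most $2K\le2K^{2a+1}/n$, since $|f_j|\le1$ and $2a>1$. ∎

*Proof of Theorem 3.5.* Fix $(f,\varphi)\in\mathcal P$. Then $\varphi\in\mathcal E(a,d)$ for some $d$, and $|f_j|\le Cj^{-p-1/2}$. By (2.5) it suffices to show that
$$\limsup k^{2p}\,\mathbb E\|\hat f-f\|^2\le\mathcal I$$
along any subsequence satisfying (2.3).

Fix $R>1$ and $\eta>0$. By (2.2), continuity and compactness, there is a step function $x\mapsto\delta_x\in\Delta$ on $(1/R,R]$ such that
$$\max_{G\in\mathcal G}\int r(\delta_x;u,v,\sigma(x))\,dG\le\rho(\sigma(x))+\eta .\tag{C.4}$$
Call a block *inner* if $J_l/k$ lies within a single step.

**Step 1: reduction to inner blocks.** Only a bounded number of other blocks meet $(k/R,Rk]$, and each has $O(\sqrt k)$ elements. By Lemma 3.2(ii), the frequencies outside the inner blocks contribute at most
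$$C\sum_{j\notin(k/R,Rk]}q_j+o(k^{-2p})\tag{C.5}$$
to the risk, where $C$ does not depend on $R$ or $\eta$. This includes the frequencies not covered by any block, for which $q_j=j^{-2p-1}$.

Over the inner blocks the remainders in Lemma 3.2(i) sum to $O(k^{-2p}/\log k)$, because $k^{2a+1}/n\le k^{-2p}$. It remains to bound $\mathbb E\min_cL_l(c)$ on these blocks. Below, constants may depend on $R$ and $\eta$, and all $o(1)$ terms are uniform over the inner blocks.

**Step 2: an ideal rule.** Define
$$f_j^\dagger=j^{-p-1/2}\,\delta_{j/k}\big(\sigma_1^{(j)}y_j,\ \sigma_2^{(j)}z_j\big).$$
The coefficients $g_j,g_{2j},\varphi_j,\varphi_{2j}$ tend to zero. By the central limit theorem, $(\xi_j,\zeta_j)$ therefore converges in law to $(\xi,\zeta)$ along any sequence $j\asymp k$. The finitely many rules $\delta_x$ are bounded and uniformly continuous, so
$$j^{2p+1}\,\mathbb E|f_j^\dagger-f_j|^2=r(\delta_{j/k};u_j,v_j,\sigma(j/k))+o(1).$$
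Divide the steps into short intervals, on which $x^{-2p-1}$ and $\sigma(x)$ are nearly constant. On each of them apply the definition of $\mathcal P$ and (C.4). Letting their length tend to zero gives
$$\limsup k^{2p}\sum_{k/R<j\le Rk}\mathbb E|f_j^\dagger-f_j|^2\le\int_{1/R}^Rx^{-2p-1}\{\rho(\sigma(x))+\eta\}\,dx.\tag{C.6}$$

**Step 3: approximation of the ideal rule.** On an inner block let $\chi$ be the function that defines $\delta_{j/k}$. Then $f_j^\dagger=\Lambda_j(s_j,t_j)\tilde f_j$, where
$$\Lambda_j(s,t)=\sigma_2^2(1+t)\,\chi(\sigma_1^2s,\sigma_2^2t),\qquad\sigma=\sigma^{(j)}.$$
Here $\sigma^{(j)}$ is bounded and $\chi$ has compact support. Hence $\Lambda_j(s,t)$ is bounded and uniformly continuous as a function of $(\log j,\log(1+s),\log(1+t))$, uniformly in $n$. Choose
$$c_\iota=\Lambda_{l^2}\big(e^{\iota_1/N}-1,\ e^{\iota_2/N}-1\big)-1,\qquad\iota\in\hat I .$$
Since $N\to\infty$, this choice is admissible for large $n$. The function $\lambda_c$ is bounded by a constant. On $\mathcal W$ the $\psi_\iota$ with $\iota\in\hat I$ sum to one, so $\lambda_c-\Lambda_j=o(1)$ there.

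Next we show that few frequencies fall outside $\mathcal W$. There are three ways in which $O_j$ can occur.

- The window is empty. Since $\alpha\vee\beta=1$, we have $S\wedge T\le C$. By (A.1) this event has probability at most $\mathbb P(C\Gamma>N)=o(1)$.
- We have $1+s_j>N\hat S$. By the definition of $\hat S$, this holds for at most $b/N$ indices of the block.
- We have $1+t_j<\hat T/N$. By (A.1) this has probability $o(1)$.

Thus $b^{-1}\sum_{J_l}\mathbb P(O_j)=o(1)$. By (A.3), $(\mathbb E|\tilde f_j|^4)^{1/2}\le Ck^{-2p-1}$. The Cauchy–Schwarz inequality now gives
$$\mathbb E\sum_{J_l}|\lambda_c(s_j,t_j)\tilde f_j-f_j^\dagger|^2=o(b\,k^{-2p-1}).$$
These errors sum to $o(k^{-2p})$ over the inner blocks. By the triangle inequality, the right-hand side of (C.6) therefore also bounds
$$\limsup k^{2p}\sum_{l\text{ inner}}\mathbb E\min_cL_l(c).$$

Double this bound to account for the negative frequencies, and add $k^{2p}$ times (C.5). Let $\eta\to0$ and then $R\to\infty$, using (2.4). This proves the upper bound, and Theorem 2.3 gives (1.3). ∎

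*Proof of Proposition 3.6.* Take a subsequence that realises the lower limit and satisfies (2.3), and fix $R>1$. In (2.1) with $\sigma=\sigma(x)$, put
$$A_x^\circ=(Z_1/Z_2)\,\mathbb 1\{|Z_2|\ge\sigma_2\}.$$

Since $|\hat f_j^\circ|\le2|\tilde f_j|$, (A.3) bounds every moment of $j^{p+1/2}\hat f_j^\circ$ uniformly over $k/R<j\le Rk$. For $j,j'$ in this range with $|j-j'|\to\infty$, the vector $(\xi_j,\zeta_j,\xi_{j'},\zeta_{j'})$ converges in law to four independent standard complex normal variables. This follows from the central limit theorem, because the Fourier coefficients of $g$ and $\varphi$ tend to zero. The discontinuities of the rule defining $A^\circ_x$ have probability zero in the limit.

Chebyshev's inequality and the definition of $\mathcal P$ therefore give, for every interval $I\subset(1/R,R]$,
$$k^{2p}\sum_{j/k\in I}\big(|\hat f_j^\circ|^2,\ \hat f_j^\circ\bar f_j,\ |f_j|^2\big)\ \to\ \int_Ix^{-2p-1}\,\mathbb E\big(|A_x^\circ|^2,\ A_x^\circ\bar A,\ |A|^2\big)\,dx\tag{C.7}$$
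in probability. The integrand is continuous in $x$.

The coefficients of $\hat f^w$ are $\tau_j\hat f_j^\circ$, where $\tau_j=\sum_{K\ge j}w_K$ is non-increasing with values in $[0,1]$. Partition $(1/R,R]$ into intervals, and on each of them replace $\tau_j$ by its first value. The oscillations of $\tau$ add up to at most one. Uniformly in $w$, the loss on this range therefore changes by at most
$$C\max_I\sum_{j/k\in I}(|\hat f_j^\circ|^2+|f_j|^2).$$
Apply (C.7), let the mesh tend to zero, and then let $R\to\infty$. We obtain
$$\liminf k^{2p}\,\mathbb E\inf_w\|\hat f^w-f\|^2\ge2\int_0^\infty x^{-2p-1}\min_{0\le\tau\le1}\mathbb E|\tau A_x^\circ-A|^2\,dx .$$

The posterior mean is the almost surely unique Bayes rule. It thus remains to show that it is never of the form $\tau A_x^\circ$.

If $\sigma_2>0$, then (3.1) gives
$$\mathbb E\big[\bar AZ_1\bar Z_2\mathbb 1\{|Z_2|<\sigma_2\}\big]>0 .$$
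So the posterior mean does not vanish almost surely on $\{|Z_2|<\sigma_2\}$, whereas $A_x^\circ$ does.

If $\sigma_2=0$, then $\sigma_1>0$, and $\tau A_x^\circ$ is either zero or unbounded. The posterior mean is bounded, and it is non-zero because $\mathbb E[\bar AZ_1\bar Z_2]>0$.

The minimum in the integral thus exceeds $\rho(\sigma(x))$ for every $x$, and (2.5) gives the claim. ∎
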